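# Selective Hashing by Counting: A Short Proof of the k-NN Guarantee for Poisson Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective hashing answers $k$-nearest neighbor ($k$-NN) queries with fixed radius indices, keeping each point in a single index. Gao, Jagadish, Ooi and Wang argued that it matches a radius search over $c_1k$ points up to an overhead $c_2$. We give a short proof with the same constants, for every $k$ and every target recall. One count of tuples replaces their two confidence intervals and their Gaussian approximation. We use their Poisson model, their cost measure, and their continuity assumptions at the scales where their proof applies them. Recall is proved both for radii computed from the data and for radii computed from the underlying density. The cost bound holds for the latter, as in the original analysis, and extends to the former when query continuity holds on those radii. Two examples show why these qualifications are needed.

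## 1. INTRODUCTION

Finding the $k$ nearest neighbors of a query is a basic operation on high-dimensional data. Locality sensitive hashing (LSH) [4, 6] solves the related problem of reporting the points within a radius fixed in advance. When the density of the data varies, no single radius suits all $k$-NN queries.

Gao, Jagadish, Ooi and Wang [5] let each data point choose its own radius, just large enough to enclose about $\mathcal B_k$ points. This ball is the point's *guard range*. Their main result [5, Theorem 4] compares the scheme with an LSH search whose radius is the distance to the $c_1k$-th neighbor of the query. The recall guarantee is the same, no more points are in range on average, and the bound on checking far points grows by a factor $c_2$.

The difficulty is to show that the neighbors of a query have the query in their guard ranges. The proof in [5] passes from the count at the query to the density at the query, then to the density at the neighbor, and finally to the count at the neighbor. The first and last steps use Gaussian confidence intervals. These are approximations, and they are applied to overlapping balls whose radius depends on the points being counted.

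Our argument is a direct count. A neighbor that fails to guard the query has many $m$-tuples of points close to it. By continuity, we can trade these for $m$-tuples close to the query. Such a tuple, together with the neighbor, lies among the $k+m$ points nearest to the query, so there are few of them.

The contributions are as follows.

- We bound the expected number of neighbors that fail to guard a query by a ratio of two binomial coefficients. The argument never evaluates a Poisson probability and needs no conditioning on a random radius (Section 4.2).
- We derive the theorem of [5] with its original constants and without approximation. The same counting lemma serves for recall and for cost (Section 4.3).
- We make the informal statement in [5] precise in three respects, each following its proof. Data continuity is assumed up to a mass $k'>k$, although the printed definition says $k$. Query continuity must hold on the guard ranges being counted. Finally, the comparison is between cost guarantees rather than realized costs. The statement is false if any of these readings is dropped (Section 5).

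## 2. PRELIMINARIES

Let $\mathcal S$ be a separable metric space with distance $\|p,q\|$ and closed balls $B(p,r)$. The dataset $O$ is a Poisson process with finite intensity measure $\mu$. Following [5], the *observed* and *actual* densities are
$$D_o(p,r)=|O\cap B(p,r)|,\qquad D_a(p,r)=\mu(B(p,r)).$$
We assume that spheres, including single points, have measure zero. This is implicit in [5], where $D_a$ is inverted in $r$, and it holds for every density on Euclidean space. The distances from a fixed location to the data points are then almost surely distinct.

The analysis uses one textbook identity, the **Mecke formula** [7, Chapter 4]. For $s\ge1$ and measurable $f\ge0$,
$$\mathbb E\sum_{x_1,\dots,x_s} f\big(x_1,\dots,x_s;\,O\setminus\{x_1,\dots,x_s\}\big)=\int \mathbb E\, f(x_1,\dots,x_s;\,O)\,d\mu^s, \tag{1}$$
where the sum is over ordered tuples of distinct data points. For real $a$, we write $(a)_m=a(a-1)\cdots(a-m+1)$ and $\binom am=(a)_m/m!$.

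An LSH index of radius $r$ consists of $l$ independent tables, whose hash functions are independent of the data and the query. In each table, a point within distance $r$ of the query collides with it with probability at least $\pi_1$. A point beyond distance $cr$, where $c>1$, is called *far* and collides with probability at most $\pi_2$. A point is *checked* if it collides in some table. Thus a point within distance $r$ is missed with probability at most $(1-\pi_1)^l$, and a far point is checked with probability at most $l\pi_2$.

## 3. SELECTIVE HASHING FRAMEWORK

Fix a threshold $b>1$. Let $D$ be either $D_o$ (the *observed rule*) or $D_a$ (the *actual rule*). The analysis in [5] uses the observed rule for recall and the actual rule for cost. We treat both rules throughout.

**DEFINITION 1 (Guard Range).** *A data point $p$ guards $q$ if $D(p,\|p,q\|)<b$. The locations that $p$ guards form its guard range.*

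Indices are available at radii $R,cR,c^2R,\dots$. Each point $p$ is stored at the smallest of these radii $r$ with $D(p,r)\ge b$, so its index radius covers its guard range. If there is no such radius, $p$ guards every location and is always checked. A query consults all indices and returns the $k$ closest checked points.

We use the three measures analyzed in [5].

- The *recall* of a query is $1-\mathbb E[\text{number of its }k\text{-NN not returned}]/k$.
- The *load* is the number of points in range. For selective hashing, this is the number of guards of the query. For a search whose radius is the distance to the $j$-th neighbor, it is $j$.
- The *check-rate bound* is the bound $l\pi_2$ for far points.

As in [5], this accounting omits bucket lookups and points that are neither in range nor far.

## 4. ANALYSIS

### 4.1 Density and Counting

Let $\lambda,\lambda'\ge1$.

**DEFINITION 2 (Data Continuity).** *The data density is $\lambda$-continuous up to mass $K$ if $D_a(x,r)\le\lambda D_a(q,r)$ whenever $r=\|q,x\|$ and $D_a(q,r)<K$.*

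This follows from Definition 4 of [5], taken at mass $K$.

**DEFINITION 3 (Query Continuity).** *Let the query be drawn, independently of $O$, from a probability distribution $w\,d\mu$. A guard $p$ of $q$ is regular if $w(q)\le\lambda'w(p)$. The query density is $\lambda'$-continuous on the guard ranges if almost surely every guard of the query is regular.*

For the actual rule with the threshold of [5], this follows from Definition 5 of [5].

**LEMMA 1 (COUNTING).** *For every $z\in\mathcal S$ and all integers $j\ge1$ and $m\ge0$,*
$$\int D_a(z,\|z,x\|)^m\,\Pr\big[D_o(z,\|z,x\|)<j\big]\,d\mu(x)\le m!\binom{j+m}{m+1}.$$

PROOF. By (1), the integral is the expected number of tuples $(x,y_1,\dots,y_m)$ of distinct data points such that $B(z,\|z,x\|)$ contains the whole tuple and fewer than $j$ other data points. Such a tuple lies among the $j+m$ data points nearest to $z$, and $x$ is its farthest member. There are at most $\binom{j+m}{m+1}$ choices for its members and $m!$ orders for the $y_i$. □

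### 4.2 Radius Selection

**THEOREM 1 (NEIGHBORS ARE GUARDS).** *Suppose that the data density is $\lambda$-continuous up to mass $K$ and that $b\ge\lambda K+1$. Under either rule, for every query $q$ and every integer $1\le m\le K$, the expected number of $k$-NN of $q$ that do not guard $q$ is at most*
$$\binom{k+m}{m+1}\Big/\binom Km .$$

PROOF. Fix a location $x$, and put $r=\|q,x\|$, $t=D_a(q,r)$ and $U=D_o(q,r)$. Let $P(x)$ be the probability that $x$, when added to $O$, is a $k$-NN of $q$ and does not guard $q$. By (1), the expectation in question is $\int P\,d\mu$. By Lemma 1, it therefore suffices to show that
$$(K)_m\,P(x)\le t^m\Pr[U<k]. \tag{2}$$
Being a $k$-NN requires $U<k$, so (2) is immediate if $t\ge K$.

If $t<K$, then $D_a(x,r)\le\lambda t<b$, and under the actual rule $P(x)=0$. Under the observed rule, $x$ fails to guard $q$ only if $B(x,r)$ contains at least $b-1\ge\lambda K$ points of $O$. These form at least $\lambda^m(K)_m$ ordered $m$-tuples, and deleting a tuple from $O$ preserves the event $U<k$. Hence, by (1),
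$$\lambda^m(K)_m\,P(x)\le\mathbb E\sum_{y_1,\dots,y_m\in B(x,r)}\mathbf 1[U<k\text{ after deleting }y_1,\dots,y_m]=D_a(x,r)^m\Pr[U<k].$$
Since $D_a(x,r)\le\lambda t$, this gives (2). □

### 4.3 Cost Analysis

The next proof is the double count of [5, Theorem 3]. Lemma 1 extends it to the observed rule.

**THEOREM 2 (NUMBER OF GUARDS).** *Under either rule, a random query has at most $\lambda'b$ regular guards in expectation.*

PROOF. Let $G_p$ be the guard range of $p$ in $O\cup\{p\}$. Under the actual rule, $\mu(G_p)\le b$ by definition. Under the observed rule, Lemma 1 with $m=0$ and $j=\lceil b\rceil-1$ gives $\mathbb E\mu(G_p)\le b$. By (1), the expected number of regular guards is
$$\int\mathbb E\int_{G_p}\mathbf 1[w(q)\le\lambda'w(p)]\,w(q)\,d\mu(q)\,d\mu(p)\le\lambda'b\int w(p)\,d\mu(p)=\lambda'b.\qquad\square$$

It remains to substitute the constants of [5]. For an integer $k\ge1$ and $0<\delta<1$, with $\Phi$ the standard Gaussian distribution function, they are
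$$\phi=\Phi^{-1}(1-\delta/3),\qquad k'=k+\phi\big(\sqrt{\phi^2+4k}+\phi\big),\qquad \mathcal B_k=\lambda k'+\phi\sqrt{\lambda k'},$$
$$c_1=\lambda'\mathcal B_k/k,\qquad c_2=(\log\delta-\log3)/\log\delta .$$

**THEOREM 3 (EFFECTIVENESS OF SELECTIVE HASHING).** *In the model of Section 2, let the data density be $\lambda$-continuous up to mass $k'$. Suppose that $l$ tables guarantee recall $1-\delta$ for fixed radius LSH, that is, $(1-\pi_1)^l\le\delta$. Run selective hashing under either rule, with $b=\mathcal B_k$ and $\lceil c_2l\rceil$ tables per index. Then:*

1. *Every query has recall at least $1-\delta$.*
2. *A random query has at most $c_1k$ regular guards in expectation. So if the query density is $\lambda'$-continuous on the guard ranges, the expected load is at most $c_1k$, the load of a search with the $c_1k$-th neighbor distance as its radius.*
3. *The check-rate bound is $\lceil c_2l\rceil\pi_2$. Apart from rounding the number of tables, this is $c_2$ times the bound for that search.*

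*Moreover, $c_1\le\lambda'\mathcal B_1$, so $c_1$ and $c_2$ are bounded in terms of $\lambda,\lambda',\delta$ alone.*

PROOF. Part 2 is Theorem 2, and part 3 is the union bound of Section 2. The last claim holds because $\mathcal B_k/k$ decreases with $k$.

For part 1, let $\varepsilon k$ be the expected number of $k$-NN that do not guard the query. A guard goes unchecked with probability at most $\delta^{c_2}=\delta/3$, and every checked $k$-NN is returned. So the recall is at least $(1-\varepsilon)(1-\delta/3)$.

Put $\Delta=k'-k$ and $\Sigma=k'+k$. The definition of $k'$ gives $\Delta^2=2\phi^2\Sigma$.

Suppose first that $\Delta\ge2$. Then $\phi\sqrt{\lambda k'}\ge\Delta/2\ge1$, so Theorem 1 applies with $K=k'$ and $m=\lceil\Delta/2\rceil$. It gives
$$\varepsilon\le\frac{k+m}{k(m+1)}\prod_{i=0}^{m-1}\frac{k+i}{k'-i}\le\frac{k+1}{2k}\,e^{-\phi^2-\Delta/\Sigma}\le\frac23\,e^{-\phi^2}.$$
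For the second inequality, the $i$-th factor is $\frac{1-u}{1+u}\le e^{-2u}$ with $u=(\Delta-2i)/\Sigma$, and $\sum_i(\Delta-2i)=m(\Delta+1-m)\ge\frac\Delta2(\frac\Delta2+1)$. For the third, $e^{-\Delta/\Sigma}\le e^{-1/(k+1)}\le\frac{k+1}{k+2}$. Also, since $(\phi+s)^2/2\le\phi^2+s^2$,
$$\frac\delta3=\int_0^\infty\frac{e^{-(\phi+s)^2/2}}{\sqrt{2\pi}}\,ds\ge\frac{e^{-\phi^2}}{2\sqrt2}\ge\frac{e^{-\phi^2}}3 .$$
Thus $\varepsilon\le2\delta/3$, and the recall is at least $1-\delta$.

The case $\Delta<2$ arises only for target recalls below 29%. Indeed, $2\phi^2=\Delta^2/(\Delta+2k)<1$ gives $\delta>5/7$. Since $\delta<1$, we have $\phi>0.43$, so $\Delta>1$ and $\phi\sqrt{\lambda k'}>3/5$. Theorem 1 then applies with $K=k+3/5$ and $m=1$, giving $\varepsilon\le(k+1)/(2K)\le5/8$. The recall is at least $\frac38(1-\delta/3)\ge1-\delta$. □

## 5. EXAMPLES

This section is not needed for the proof. It illustrates the bound and justifies the three readings listed in the introduction.

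**A smaller threshold.** For $k=20$, $\delta=0.01$ and $\lambda=1.5$, the threshold of [5] is $\mathcal B_k\approx103$. Theorem 1 with $K=38$ and $m=10$ gives $\varepsilon<0.006$, so $b=58$ already guarantees 99% recall.

**Continuity up to mass $k$ is not enough.** Definition 4 of [5] concerns balls of mass at most $k$, but the proof of Theorem 2 there applies it to balls of mass up to $k'$. To see that the difference matters, let $\mathcal S$ consist of two distant unit circles in the plane, with uniform masses $k+1$ and $M>k$. The printed definition holds with $\lambda=1$.

Put the query on the first circle, which is empty with probability $e^{-k-1}$. For large $M$, the second circle has at least $\mathcal B_k$ points with probability close to one, and then its guard ranges have radius at most 2. As the circles move apart, Euclidean LSH [4] finds these points with vanishing probability. Recall $1-\delta$ therefore fails for $\delta<e^{-k-1}$.

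**Limits of the cost comparison.** In $\mathbb R^M$, place a circle of radius $1/10$ and uniform mass $2\mathcal B_k$ around each unit coordinate vector. Add a central circle around the origin, with radius $\eta\le1/10$ and uniform mass $H\ge2\mathcal B_k$. Choose the planes of the circles generically, let $\mathcal S$ be the union of the circles, and draw queries uniformly from the central one. Every ball of mass at most $\mathcal B_k$ stays within one circle. So the continuity assumptions of [5], and Definition 2 up to mass $k'$, hold with $\lambda=\lambda'=1$.

First take the observed rule. With a positive probability independent of $M$, the central circle is empty and a given outer circle contains exactly one point. That point guards every query, because $1.2<\sqrt2-0.2$. The expected load is therefore $\Omega(M)$. Query continuity on the actual guard ranges thus does not bound the load of the observed ones.

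Next take the actual rule and Euclidean LSH with fixed parameters. Each outer point is checked with probability bounded away from zero, so the expected number of checks is $\Omega(M)$, uniformly in $H$ and $\eta$. The fixed radius search has radius at most $2\eta$ unless the central circle has fewer than $\mathcal B_k$ points. As $\eta\to0$, its expected number of checks is at most
$$H+2\mathcal B_kM\Pr[\mathrm{Poisson}(H)<\mathcal B_k]+o(1).$$
Taking $H$ large, then $M$ large, then $\eta$ small makes the ratio of the two costs unbounded. The theorem must therefore be read as a comparison of the guarantees in Section 3.

## 6. RELATED WORK

The closest work is [5], which contains the only earlier argument for this theorem that we know of. The scheme, the model, the continuity assumptions, the constants, the allocation of $\delta/3$ to hashing errors and the double count in Theorem 2 all come from that paper. Our contribution is the recall argument of Theorem 1 and the common treatment of the two rules.

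The tools are classical. Bounding an upper tail by counting $m$-subsets is the method of Schmidt, Siegel and Srinivasan [9]. Lemma 1 is a counting form of the moment formula for the mass of a nearest neighbor ball, which is Gamma distributed up to truncation at $\mu(\mathcal S)$. Probabilities of mutual nearest neighbors in random point sets were studied by Schilling [8], among others.

Other LSH methods adapt at query time. Ahle, Aumüller and Pagh [1] do so for range reporting, and PUFFINN [3] does so for $k$-NN search, with a recall guarantee that needs no density model. Finding the guards of a query is a reverse nearest neighbor problem. Arthur and Oudot [2] approach that problem through LSH, and Xia et al. [10] through graph indices. These works analyze different data structures, and our proof does not use them.

## 7. CONCLUSION

For Poisson data with a $\lambda$-continuous density, the recall of selective hashing follows from counting subsets of the $k+m$ points nearest to the query. The case $m=0$ of the same count controls the number of regular guards. Together they give the guarantee of Gao et al., in the form stated in Theorem 3, with the original constants.
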